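# Batched Pricing in a Global Shrinkage Model: Tight Regret and a Sharp Threshold for Price Exploration

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the pricing model of Bhuyan et al. (2023). Probit demand in many customer segments is shifted in each period by a fresh spatial autoregressive (SAR) shock, and regret is measured against a clairvoyant who sees the shock. Against this benchmark, their $\sqrt T$ lower bound can be raised to a linear one. The regret per period can still be reduced by serving customers in $B$ batches, and they ask what batching gains when prices may be explored within a segment.

We show that the answer has a sharp threshold. Let $s^2$ be the largest shock variance divided by the noise variance. With $n$ customers per segment, the optimal regret per period with exploration is $\Theta(n^{1/B})$. One price per segment and batch achieves this order if $s^2<B-1$, and is polynomially worse if $s^2>B-1$. If batch sizes are fixed in advance, the threshold drops to $s^2=1$. We find the exact exponent for $B=2$, and on an interval beyond each threshold for every $B$. For $s^2<1$ we determine the optimal regret for every network, traffic profile and fixed schedule, up to constants independent of all three. This also yields the largest possible gain from shrinkage under balanced traffic.

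## 1 Introduction

Online sellers can charge different prices in different regions and revise them as sales come in. Regional demand moves from one period to the next, and similar regions tend to move together. Bhuyan et al. (2023) model this with a SAR prior on segment preferences, and let the firm post one price per segment and period. Their closing section asks for the benefit of a batched policy that explores prices inside a segment, while noting that such exploration may be impractical.

This paper determines when that exploration is needed. It also determines how much the network helps once the firm can react within a period.

### 1.1 Batched Longitudinal Probit Set-up

In period $t\le T$, segment $l\le L$ has $n_{lt}$ customers and covariates $\boldsymbol x_{lt}$. Customer $k$ is offered a price $p_{ltk}\ge0$ and buys if
$$\alpha_{lt}+\beta_tp_{ltk}+\boldsymbol x_{lt}'\boldsymbol\mu_t+\sigma Z_{ltk}>0,$$
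where the $Z_{ltk}$ are independent standard Gaussians. The expected revenue from one customer is
$$\mathrm{Rev}_{lt}(p)=p\,\Phi\big((\alpha_{lt}+\beta_tp+\boldsymbol x_{lt}'\boldsymbol\mu_t)/\sigma\big).$$

A period consists of $B$ batches. In a batch, the firm chooses how many of the remaining customers of each segment to serve, posts their prices, and then sees their responses. Everyone must be served by batch $B$. We compare three nested classes of policies.

- **Exploring (exp):** there is no further restriction.
- **Single-price, adaptive (ad):** customers in the same segment and batch get the same price.
- **Single-price, fixed (fix):** in addition, all batch sizes are chosen at the start of the period.

For $B=1$, the last two classes are the policies of Bhuyan et al.

### 1.2 SAR Structure and Bayes Regret

Given a network matrix $\boldsymbol W$, the preference vectors are independent over time, with
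$$\boldsymbol\alpha_t\sim N\big(\boldsymbol 0,\tau^2(\boldsymbol I-\rho_t\boldsymbol W)^{-2}\big).$$
Let $\Theta$ be the set of sequences $\boldsymbol\theta=(\beta_t,\boldsymbol\mu_t,\rho_t)_{t\le T}$ that satisfy Section 2.1 and have total variation at most a given constant. The Bayes regret is
$$\mathcal B(\boldsymbol\theta,\boldsymbol p)=\mathbb E\sum_{t,l,k}\Big\{\max_p\mathrm{Rev}_{lt}(p)-\mathrm{Rev}_{lt}(p_{ltk})\Big\}.\tag{1}$$

This is the definition in Sections 1.1–1.2 of Bhuyan et al. The proof of their $O(\sqrt T)$ upper bound uses a weaker benchmark, whose prices are computed after $\boldsymbol\alpha_t$ is integrated out (their Section 2.3). Theorem 3.2 below shows that no sublinear bound holds for (1). We keep definition (1) and make no claim about the weaker benchmark.

### 1.3 Our Contributions and Related Work

Theorems 3.1 and 3.2 show that, when $s^2<1$, the optimal regret of any fixed schedule has the order of a sum of Gaussian prediction variances. No logarithmic factor is lost, and the constants do not depend on $L$, $B$, $\boldsymbol W$ or the traffic. Corollaries 3.3 and 3.5 give spectral bounds and the largest gain from shrinkage.

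Our main result is Theorem 3.4. For a fixed network and $n$ customers per segment, it gives the following regret per period.

| Policy class | Order $n^{1/B}$ | Polynomially larger |
|---|---|---|
| Exploring | always | never |
| Single-price, adaptive | $s^2<B-1$ | $s^2>B-1$ |
| Single-price, fixed | $s^2<1$ | $s^2>1$ |

These results draw on three lines of research.

**1) Pricing with limited adaptivity.** Broder and Rusmevichientong (2012) obtain logarithmic regret for well-separated demand families, where every price is uniformly informative. The closest earlier result is that of Chen, Chao and Wang (2020), who find the rate $n^{1/(m+1)}$ for such families with $m$ price changes. The exponent $1/B$ and geometrically growing batches are therefore known. Under a Gaussian prior the probit family is not uniformly well separated, and we determine when that exponent survives. Cheung, Simchi-Levi and Wang (2017) and Perakis and Singhvi (2024) treat finite and nonparametric families. In batched multi-armed bandits (Perchet et al., 2016), adaptive batch sizes do not improve the minimax exponent (Gao et al., 2019). Here they do when $1<s^2<B-1$.

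**2) Estimation from one-bit measurements.** A common threshold far from a Gaussian mean carries exponentially little information (Ribeiro and Giannakis, 2006). Random thresholds (Papadopoulos, Wornell and Oppenheim, 2001) and localization followed by refinement (Kipnis and Duchi, 2022; Lau and Scarlett, 2025) are known remedies. Algorithms 2 and 3 borrow these ideas. Those papers study the final estimation error, whereas in pricing each query also costs revenue.

**3) Learning under Gaussian priors.** Log-determinants appear in upper bounds for Gaussian process bandits (Srinivas et al., 2010). Bastani, Simchi-Levi and Zhu (2022) learn a Gaussian prior across pricing problems with linear demand. Our bounds concern binary responses and match for each individual network.

## 2 Proposed Batched Algorithms

### 2.1 Assumptions

We take $\|\boldsymbol x_{lt}\|\le1$, $\|\boldsymbol\mu_t\|\le C_\mu$ and $0<c_\beta\le-\beta_t\le C_\beta$. Covariates and customer counts are deterministic and are revealed at the start of their period. The firm knows $\sigma$, $\tau$ and $\boldsymbol W$. The network assumptions are those of Bhuyan et al.

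**Assumption 2.1.** $\boldsymbol W$ is symmetric and positive semidefinite, with nonnegative entries.

**Assumption 2.2.** For some $\varepsilon\in(0,1)$, we have $0\le\rho_t\le(1-\varepsilon)/\omega^*$, where $\omega^*>0$ is the largest eigenvalue of $\boldsymbol W$.

### 2.2 Reparameterization

Fix a period, drop the index $t$, and measure prices in units of $\sigma/|\beta|$. Put $\xi_l=(\alpha_l+\boldsymbol x_l'\boldsymbol\mu)/\sigma$. A customer buys if $\xi_l+Z>p$, and
$$\boldsymbol\xi\sim N(\boldsymbol\nu,\boldsymbol S),\qquad \boldsymbol S=\frac{\tau^2}{\sigma^2}(\boldsymbol I-\rho\boldsymbol W)^{-2},\qquad|\nu_l|\le\bar\nu:=C_\mu/\sigma .$$
Write $s^2=\max_lS_{ll}$. Let $V^{\rm exp}\le V^{\rm ad}\le V^{\rm fix}$ be the optimal one-period Bayes regrets of the three classes, in these units, when $(\beta,\boldsymbol\mu,\rho)$ is known. These numbers determine the leading term of (1) even when the parameters are unknown and drifting.

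**Proposition 2.1.** *Fix one of the three classes, and let $V_t$ be its optimal one-period regret in period $t$. Every policy in the class satisfies, for every $\boldsymbol\theta\in\Theta$,*
$$\mathcal B(\boldsymbol\theta,\boldsymbol p)\ge\sum_{t=1}^T\frac{\sigma}{|\beta_t|}V_t .$$
*If $L$, $B$ and a bound on the $n_{lt}$ are fixed, some policy in the class that does not know $\boldsymbol\theta$ attains this bound up to $o(T)$, uniformly over $\Theta$.*

### 2.3 Optimal Pricing

Let $g(\xi)$ maximize $p\Phi(\xi-p)$ over $p\ge0$, and define the loss on one customer by
$$\ell(p,\xi)=g(\xi)\Phi(\xi-g(\xi))-p\Phi(\xi-p).$$
We write $x_\pm=\max(\pm x,0)$ and use the convention $g(\pm\infty)=0$.

**Proposition 2.2.** *The following hold with universal constants $c,C>0$.*

*(a) $0<g(\xi)\le1+\xi_+$ and $ce^{-|\xi|}\le g'(\xi)\le1$.*

*(b) $\ell(p,\xi)\le1+|\xi|$. With $\Delta=\min\{1,(p-g(\xi))^2\}$,*
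$$c(1+|\xi|)^{-2}\Phi(\xi-1)\Delta\le\ell(p,\xi)\le C(1+|\xi|)^3\Phi(\xi)\Delta .$$

*(c) If $\xi$ is uniform on a subinterval of $[x,x+1]$ of length $h$, then $\mathbb E\,\ell(p,\xi)\ge e^{-C(1+|x|)}\Phi(x)h^2$ for every $p\ge0$.*

### 2.4 Proposed Pricing Policies

A *schedule* is a sequence of diagonal integer matrices
$$\boldsymbol 0=\boldsymbol M_0\preceq\dots\preceq\boldsymbol M_B=\boldsymbol N:=\mathrm{diag}(n_l).$$
The matrix $\boldsymbol M_b$ counts the customers served in the first $b$ batches.

> **Algorithm 1 (posterior-mean pricing).** Follow a given schedule. In each batch, offer segment $l$ the price $g(\hat\xi_l)$, where $\hat\xi_l$ is the posterior mean of $\xi_l$ given the earlier responses in all segments.

The other policies treat each segment, of size $n$, separately, and assume $B\ge2$. They share a subroutine with three inputs: an estimate $z_0$, a number $J\in[1,n]$, and the number $k$ of batches left.

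> **Refine$(z_0,J,k)$.** Put $R=(n/J)^{1/k}$. For $i=1,\dots,k$, offer $g(z_{i-1})$ to $\lceil JR^i\rceil$ customers, or to all who remain. If a fraction $\bar y_i$ of them buys, set $z_i=g(z_{i-1})+\Phi^{-1}(\bar y_i)$.

> **Algorithm 2 (explore and refine).** Offer independent standard exponential prices to $\lceil n^{1/B}\rceil$ customers, and let $\bar y$ be the fraction who buy. Let $G$ be the distribution function of a standard exponential minus an independent standard Gaussian. Run Refine$(G^{-1}(\bar y),n^{1/B},B-1)$.

The last policy has a tuning parameter $\lambda\in(0,1]$. Define
$$\eta(\lambda)=\max_{w\ge0}\min_{a\in\mathbb R}\Big\{\big(1-(a-w)^2\big)_++a_-^2+\lambda a^2\Big\},\qquad r(\lambda)=\frac1{B-1+\eta(\lambda)}.\tag{2}$$
The inner minimum is upper semicontinuous in $w$ and equals $\lambda$ at $w=0$. Taking $a=0$ and $a=1+w$ bounds it by $\min\{(1-w^2)_+,\lambda(1+w)^2\}$. Hence a maximizer $w\in[0,1)$ exists, it is $0$ when $\lambda=1$, and
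$$\lambda\le\eta(\lambda)\le\frac{4\lambda}{(1+\lambda)^2}\le1.$$
In particular, $r(1)=1/B$, and $r(\lambda)>1/B$ for $\lambda<1$.

Put $\gamma_1=r$. For $2\le b\le B$, put $\gamma_b=r(b-1+\eta)$ in the *fixed version* and $\gamma_b=1/(B-b+1)$ in the *adaptive version*. With $D=\sqrt{2\log n}$, let
$$d_b=D\sqrt{\gamma_b}-2,\qquad p_1=wD\sqrt r,\qquad p_{b+1}=p_b+d_b-2,$$
$$J_b(z)=n^{\gamma_b}\exp\big\{(z_-^2-(z-p_b)^2)/2\big\}.$$

> **Algorithm 3 (search and refine, for large $n$).** For $b=1,\dots,B-1$:
> 1. Offer $p_b$ to $\lceil n^{\gamma_b}\rceil$ customers. If a fraction $\bar y$ buys, let $\hat u$ be the projection of $\Phi^{-1}(\bar y)$ onto $[-d_b,d_b]$.
> 2. If $\hat u<d_b-1$, put $z=p_b+\hat u$, run Refine$(z,J,B-b)$, and stop. The fixed version uses $J=n^{r(b-1+\eta)}$ and the adaptive version uses $J=J_b(z)$.
>
> If the search never stops, offer $p_B$ to all remaining customers.

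Here $J_b(z)\in[1,n]$, because $z_-\le|z-p_b|\le d_b$. In the fixed version, Refine has $R=n^r$. So batch $b<B$ has size $\lceil n^{\gamma_b}\rceil$ whatever the responses are.

## 3 Theoretical Results

For a schedule, define
$$\Psi=\sum_{b=1}^B\mathrm{tr}\big[(\boldsymbol M_b-\boldsymbol M_{b-1})(\boldsymbol S^{-1}+\boldsymbol M_{b-1})^{-1}\big].$$
This charges each customer the variance that their $\xi_l$ would have if the firm saw the exact valuations $\xi_j+Z$ in earlier batches. Theorems 3.1 and 3.2 and Corollary 3.3 hold for every positive definite $\boldsymbol S$.

### 3.1 Upper Bound on Regret of Posterior-Mean Pricing

**Theorem 3.1.** *Suppose $s\le\bar s<1$. On every schedule, Algorithm 1 has one-period regret at most $C\Psi$, where $C$ depends only on $\bar s$ and $\bar\nu$.*

### 3.2 Lower Bound on Regret of Any Scheduled Policy

**Theorem 3.2.** *Suppose $s\le\bar s<\infty$. Every policy that follows a given schedule, with or without exploration, has one-period regret at least $c\Psi$, where $c>0$ depends only on $\bar s$ and $\bar\nu$.*

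For $B=1$ we have $\Psi=\sum_ln_lS_{ll}\ge(\tau/\sigma)^2\sum_ln_l$. With Propositions 2.1 and 2.2(b), this shows that every unbatched policy has regret $\Theta(N_T)$, where $N_T=\sum_{l,t}n_{lt}$. The lower bound of Bhuyan et al. has order $\sqrt T(1+\log(N_T/T))$, and they argue for linear regret only for unshrunken policies.

We next optimize the schedule. Let $\boldsymbol K=\boldsymbol S^{1/2}\boldsymbol N\boldsymbol S^{1/2}$ and $F_B(x)=B\{(1+x)^{1/B}-1\}$.

**Corollary 3.3.** *If $s\le\bar s<1$, then, with constants depending only on $\bar s$ and $\bar\nu$,*
$$c\,\mathrm{tr}\,F_B(\boldsymbol K)\le V^{\rm fix}\le C\min\Big\{\sum_lF_B(n_lS_{ll}),\ (1+\|\boldsymbol K\|)^{1/B}\log\det(\boldsymbol I+\boldsymbol K)\Big\}.$$

The eigenvalues of $\boldsymbol S$ lie between $\tau^2/\sigma^2$ and $\varepsilon^{-2}\tau^2/\sigma^2$. For fixed $\varepsilon$, the corollary therefore gives $V^{\rm fix}\asymp\sum_lF_B(n_l\tau^2/\sigma^2)$ under arbitrary traffic. Since $F_B(x)\ge\log(1+x)$, it also gives $V^{\rm fix}\asymp\log\det(\boldsymbol I+\boldsymbol K)$ once $B\ge\log(1+\|\boldsymbol K\|)$, uniformly in $\varepsilon$.

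### 3.3 Sub-optimality of Single-Price Policies

**Theorem 3.4.** *Fix $B\ge2$, $\boldsymbol S$ and $\boldsymbol\nu$, and let $n_l=n\to\infty$ for all $l$.*

*(a) $V^{\rm exp}=\Theta(n^{1/B})$, and Algorithm 2 attains this order.*

*(b) Let $(V,\lambda)$ be either $\big(V^{\rm ad},(B-1)/s^2\big)$ or $\big(V^{\rm fix},1/s^2\big)$.*

- *If $\lambda>1$, then $V=\Theta(n^{1/B})$.*
- *If $\lambda\le1$, then $V\ge n^{r(\lambda)-o(1)}$.*
- *If $\lambda\le1$, and either $B=2$ or $\lambda\ge5/6$, then $V=n^{r(\lambda)+o(1)}$.*

*Algorithm 3, tuned with $\min(\lambda,1)$, attains the upper bounds.*

*(c) $V^{\rm ad}\ge n^{1-4^{B+1}\sigma^2/\tau^2-o(1)}$.*

As $\rho$ rises from $0$ to $1/\omega^*$, the variance $s^2$ increases continuously from $\tau^2/\sigma^2$ to infinity. So if $\tau^2<(B-1)\sigma^2$, every network has a critical autocorrelation, given by
$$\tau^2\max_l\|(\boldsymbol I-\rho\boldsymbol W)^{-1}\boldsymbol e_l\|^2=(B-1)\sigma^2.$$
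Below it, exploration within segments gains at most a constant factor. Above it, exploration gains a power of $n$. By (c), that power approaches $1-1/B$ as $\tau/\sigma$ grows. Part (b) also shows that Theorem 3.1 fails for every $s>1$, since geometric schedules have $\Psi=O(n^{1/B})$.

### 3.4 Sub-optimality of Unshrunken Policies

Let $V^{\rm seg}$ be the optimal regret among fixed single-price policies that price each segment without using the current period's responses in other segments.

**Corollary 3.5.** *Suppose $s^2\le1/2$ and all $n_l$ are equal. Then*
$$V^{\rm seg}/V^{\rm fix}\le C\varepsilon^{-(2B-2)/(2B-1)},$$
*where $C$ depends only on $B$ and $\bar\nu$. For every $\varepsilon$, some instance satisfying these conditions attains the bound up to such a constant.*

Thus the largest gain from shrinkage has order $\varepsilon^{-2/3}$ with two batches and $\varepsilon^{-4/5}$ with three. It does not grow with $T$.

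## 4 Outline of Proofs and Overview of Techniques

This section explains the main ideas. Complete proofs are in the appendix.

### 4.1 Proof Sketch of Theorems 3.1 and 3.2

Revealing past valuations makes the posterior Gaussian, which gives the lower bound. For the upper bound we must show that purchase indicators are almost as useful as valuations. The Brascamp–Lieb inequality bounds each posterior variance by the prediction variance in a Gaussian model with random noise levels. We evaluate that variance at one deterministic linear predictor. The resulting bound is linear in the noise levels, so no union bound over segments is needed. Each noise level has bounded expectation when $s<1$.

### 4.2 Proof Sketch of Theorem 3.4

A first batch of size $m$ at one price $p$ carries information roughly $me^{-(\xi-p)^2/2}$. Under a fixed schedule, the second batch pays the whole factor $e^{(\xi-p)^2/2}$. An adaptive policy can spread it over the remaining $B-1$ batches and pay $e^{(\xi-p)^2/(2(B-1))}$. These factors are integrable against the prior when $s^2<1$ and $s^2<B-1$, respectively.

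Beyond the threshold, shocks of order $\sqrt{\log n}$ dominate the regret. In (2), $w$ and $a$ are the first price and the shock on that scale. The three terms account for the information in the first batch, the small stakes in a weak market, and the prior probability of the shock.

## 5 Discussion and Future Work

Whether a firm needs to charge different prices within a segment depends on one comparison, between the shock variance and the number of price revisions.

Three questions remain open. For $B\ge3$ and $\lambda<5/6$ we prove a polynomial separation but do not identify the exponent. The bounds that are uniform over networks cover fixed schedules only. Finally, the $o(T)$ cost of learning $\boldsymbol\theta$ in Proposition 2.1 is not uniform in $L$ and $n$. With unknown parameters, our upper bounds therefore describe the long-run regret per period, while the lower bounds hold for every $T$.

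## A Organization of the Appendix

Appendix B proves the three theorems. Appendix C proves the propositions and corollaries; the propositions do not use Appendix B.

We write $X\lesssim_xY$ if $X\le e^{C(1+|x|)}Y$ for a constant $C$ independent of $x$ and $n$. We often use
$$\phi(|x|+1)\le\Phi(-|x|)\le e^{-x^2/2}.\tag{3}$$
In particular, a bounded shift of $x$ changes $\Phi(x)$ by at most a factor $e^{C(1+|x|)}$. In lower bounds we condition on the policy's internal randomness, so policies are deterministic.

## B Detailed Proofs of Theorems 3.1, 3.2 and 3.4

### B.1 Proof of Theorem 3.1

We use two published facts about a random vector $\boldsymbol X$ with density $e^{-U}$, where $\nabla^2U\succ0$:

- $\mathrm{Var}(X_l)\le\mathbb E[(\nabla^2U(\boldsymbol X))^{-1}]_{ll}$ (Brascamp and Lieb, 1976, Theorem 4.1).
- $\mathbb E|X_l-\mathbb EX_l|^5\le C\,\mathrm{Var}(X_l)^{5/2}$ for a universal $C$. This is the moment comparison that follows from the lemma of Borell (1974).

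Fix a batch $b$ and a segment $l$. Let $\mathcal F$ be the history before batch $b$, let $M_j$ be the $j$th diagonal entry of $\boldsymbol M_{b-1}$, and put $v=[(\boldsymbol S^{-1}+\boldsymbol M_{b-1})^{-1}]_{ll}$. It suffices to prove $\mathbb E\,\ell(g(\hat\xi_l),\xi_l)\le Cv$.

**Step 1: the posterior.** For a customer $i$ of segment $j$ already served at price $p_i$, put $u_i=\xi_j-p_i$. The likelihood is $\prod_i\Phi(\pm u_i)$, with signs given by the responses. So the negative log-posterior has Hessian $\boldsymbol S^{-1}+\boldsymbol H$, where $\boldsymbol H$ is diagonal and
$$H_j=\sum_{i\text{ served in }j}\psi(\pm u_i),\qquad\psi=-(\log\Phi)''.$$
The function $\psi$ is positive and continuous, tends to $1$ at $-\infty$, and is at least $u\phi(u)$ for $u>0$. Hence $\psi(u)\ge ce^{-u^2/2}$. For $M_j\ge1$, the inequality between harmonic and arithmetic means gives
$$H_j^{-1}\le CM_j^{-2}\sum_{i\text{ served in }j}e^{u_i^2/2}.\tag{4}$$

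**Step 2: a moment bound.** At any batch, every exponential tilt of the posterior has Hessian at least $\boldsymbol S^{-1}$. By Brascamp–Lieb, $\xi_j$ has variance at most $\bar s^2$ under each tilt. Integrating the second derivative of the log moment generating function gives
$$\mathbb Ee^{y(\xi_j-\hat\xi_j)}\le e^{y^2\bar s^2/2}\qquad(y\in\mathbb R).$$

Let $\hat\xi_j$ be the estimate used for customer $i$. By Proposition 2.2(a), $p_i=g(0)+\vartheta\hat\xi_j$ for some random $\vartheta\in[0,1]$. Therefore
$$|u_i|=|(1-\vartheta)\xi_j+\vartheta(\xi_j-\hat\xi_j)-g(0)|\le1+\max\{|\xi_j|,|\xi_j-\hat\xi_j|\}.$$
It follows that $\mathbb P(|u_i|>1+\bar\nu+y)\le4e^{-y^2/(2\bar s^2)}$ for $y\ge0$. Fixing $q\in(1,\bar s^{-2})$, we get $\mathbb Ee^{qu_i^2/2}\le C$.

Now let $\Omega=(1+|\hat\xi_l|)^3$, evaluated before batch $b$. By Jensen's inequality each moment of $\Omega$ is bounded. Hölder's inequality and (4) give
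$$\mathbb E[\Omega/H_j]\le C/M_j.\tag{5}$$

**Step 3: comparison with the Gaussian model.** Since $\mathrm{Var}(\xi_l\mid\mathcal F)\le1$, Proposition 2.2 and the two facts above yield
$$\mathbb E\,\ell(g(\hat\xi_l),\xi_l)\le C\,\mathbb E\big[\Omega(|\xi_l-\hat\xi_l|^2+|\xi_l-\hat\xi_l|^5)\big]\le C\,\mathbb E\big[\Omega\,[(\boldsymbol S^{-1}+\boldsymbol H)^{-1}]_{ll}\big].$$
A Gaussian posterior variance is the least mean squared error of a linear predictor. Thus
$$[(\boldsymbol S^{-1}+\boldsymbol H)^{-1}]_{ll}=\min_{\boldsymbol y}\Big\{(\boldsymbol e_l-\boldsymbol y)'\boldsymbol S(\boldsymbol e_l-\boldsymbol y)+\sum_{j:M_j\ge1}y_j^2/H_j\Big\},$$
where $\boldsymbol y$ is supported on $\{j:M_j\ge1\}$. Insert the deterministic $\boldsymbol y$ that is optimal when $\boldsymbol H=\boldsymbol M_{b-1}$. By (5), the expected loss is at most
$$C\Big\{(\boldsymbol e_l-\boldsymbol y)'\boldsymbol S(\boldsymbol e_l-\boldsymbol y)+\sum_{j:M_j\ge1}y_j^2/M_j\Big\}=Cv.\qquad\blacksquare$$

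### B.2 Proof of Theorem 3.2

Before batch $b$, reveal the valuations of all customers served earlier. They determine the observed history. Given them, $\xi_l\sim N(z,v)$ for some $z$, where $v=[(\boldsymbol S^{-1}+\boldsymbol M_{b-1})^{-1}]_{ll}\le\bar s^2$.

The variable $z$ is Gaussian with mean $\nu_l$ and variance at most $\bar s^2$. So $|z|\le\bar\nu+\bar s$ with probability at least $1/2$. Put $h=\sqrt v/(1+\bar s)\le1$. On $[z,z+h]$ the conditional density of $\xi_l$ is at least $\phi(1)/\sqrt v$. By Proposition 2.2(c), each customer of segment $l$ in batch $b$ has expected loss at least $ch^3/\sqrt v\ge c'v$. Summing over customers gives the result. $\blacksquare$

### B.3 Proof of Theorem 3.4: Lower Bounds

The first two lemmas concern a single segment. One response at price $p$ has Fisher information
$$\frac{\phi(u)^2}{\Phi(u)\Phi(-u)}\le C(1+|u|)e^{-u^2/2},\qquad u=\xi-p.\tag{6}$$
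Since $u\le\xi$, this is $\lesssim_x\Phi(x)$ for all $\xi\in[x,x+1]$ and $p\ge0$.

**Lemma B.1.** *Let $\xi$ be uniform on an interval of length $h$, on which the first batch has Fisher information at most $\mathcal J$. The interval can be divided into equal cells of length $h'$, with*
$$h'^2\ge\frac{h^2}{2(1+h^2\mathcal J)},$$
*so that the following holds. Suppose that every continuation of the policy after the first batch has expected loss at least $X$ whenever $\xi$ is uniform on a cell. Then the policy's expected loss after the first batch is at least $X/2$.*

*Proof.* Take $h'=h/(1+\lfloor h\sqrt{\mathcal J}\rfloor)$. The probability $P_\xi(y)$ of a response vector $y$ is log-concave in $\xi$. On a cell $[\xi_0,\xi_1]$ it is therefore at least $\pi(y)=\min\{P_{\xi_0}(y),P_{\xi_1}(y)\}$. By Cauchy–Schwarz,
$$\sum_y|P_{\xi_1}(y)-P_{\xi_0}(y)|\le\int_{\xi_0}^{\xi_1}\sum_y|\partial_\xi P_\xi(y)|\,d\xi\le h'\sqrt{\mathcal J}\le1.$$
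Hence $\sum_y\pi(y)\ge1/2$. Losses are nonnegative, so replacing $P_\xi(y)$ by $\pi(y)$ bounds the later loss on each cell below by $X/2$. $\square$

Let $f_k(t)=\min(t,t^{1/k})$. This function is increasing and concave, and vanishes at $0$.

**Lemma B.2.** *Let $\xi$ be uniform on a subinterval of $[x,x+1]$ of length $h$. Any exploring policy that serves $n$ customers in $k\le B$ batches has expected loss $\gtrsim_xf_k(n\Phi(x)h^2)$.*

*Proof.* The case $k=1$ is Proposition 2.2(c). For $k>1$, let the first batch have size $m$, and put $t=n\Phi(x)h^2$ and $t_1=m\Phi(x)h^2$. By (6), Lemma B.1 and induction, the loss is
$$\gtrsim_x\ t_1+f_{k-1}\Big(\frac{t-t_1}{1+t_1}\Big).$$
If $t_1\ge f_k(t)/2$, we are done. Otherwise $t-t_1\ge t/2$ and $1+t_1\le2\max(1,t^{1/k})$, so the second term is at least $f_k(t)/4$. $\square$

**Reduction to one segment.** Choose $l$ with $S_{ll}=s^2$. On the cube $x\boldsymbol S\boldsymbol e_l/s^2+[0,1]^L$, the coordinate $\xi_l$ ranges over $[x,x+1]$. Expanding the Gaussian quadratic form shows that the prior density there is $\gtrsim_xe^{-x^2/(2s^2)}$.

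Under the uniform law on this cube, the valuations in all other segments are independent of those in segment $l$. Conditioning on them leaves a single-segment policy with the same first batch. Consequently, a lower bound $X$ for such policies with $\xi$ uniform on $[x,x+1]$ implies
$$\text{regret}\gtrsim_xe^{-x^2/(2s^2)}X.\tag{7}$$
Taking $x=0$ and using Lemma B.2 gives $V^{\rm exp}\ge cn^{1/B}$. This proves the lower bounds in (a) and in the case $\lambda>1$ of (b).

**Part (b) for $\lambda\le1$.** Fix $v\in(0,1)$, and suppose that for infinitely many $n$ some policy in the class has regret at most $n^v$. We show that $v\ge r(\lambda)$.

Let $m_b$ denote the batch sizes in segment $l$, and let $p$ be its first price. Proposition 2.2(c) and (7) at $x=0$ give $m_1\le Cn^v$. Put $d=\sqrt{2v\log n}$ and $w=p/d$. By (2), there is an $a$ such that
$$\omega+\lambda a^2\le\eta\le1,\qquad\text{where }\omega=\big(1-(a-w)^2\big)_++a_-^2.$$

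Take $x=ad$. Since $|a|\le\lambda^{-1/2}$, the factors hidden in $\gtrsim_x$ are $n^{o(1)}$. For $\xi\in[x,x+1]$ we have $|\xi-p|\ge d\min(|a-w|,1)-1$. By (6), the information in the first batch satisfies
$$1+\mathcal J\le n^{v(1-(a-w)^2)_++o(1)}.$$
By (3), the cells of Lemma B.1 then satisfy $\Phi(x)h'^2\ge n^{-v\omega-o(1)}$. The prior factor in (7) is $n^{-va^2/s^2-o(1)}$.

*Adaptive class.* Apply Lemma B.2 on each cell to the remaining $B-1$ batches and $n-m_1\ge n/2$ customers. As $v\omega\le v<1$, this gives
$$v\ge-\frac{va^2}{s^2}+\frac{1-v\omega}{B-1}-o(1).$$
With $\lambda=(B-1)/s^2$, this reads $v(B-1+\omega+\lambda a^2)\ge1-o(1)$. Hence $v\ge r(\lambda)$.

*Fixed class.* The size $m_2$ is deterministic and $\lambda=1/s^2$. Applying Lemma B.2 to the second batch alone gives $n^v\ge m_2n^{-v(\omega+\lambda a^2)-o(1)}$. Hence $m_2\le n^{v(1+\eta)+o(1)}$.

Theorem 3.2 and the inequality $(\boldsymbol Q^{-1})_{ll}\ge1/Q_{ll}$ for $\boldsymbol Q\succ0$ give $m_{b+1}\le Cn^v(1+m_1+\dots+m_b)$. Iterating from $b=2$ yields $n\le n^{v(B-1+\eta)+o(1)}$. Again $v\ge r(\lambda)$.

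**Part (c).** Our assumptions give $(\boldsymbol S^{-1})_{11}\le\sigma^2/\tau^2$. So on $[0,2^{B+1}D]\times[0,1]^{L-1}$ the prior density is at least $n^{-4^{B+1}\sigma^2/\tau^2-o(1)}$.

Fix the shocks and valuations outside segment 1. Consider the histories in which every batch of segment 1 responds unanimously. Over all of them, the policy posts at most $2^B-1$ distinct prices in that segment. The set of $\xi_1\in[0,2^{B+1}D]$ at distance at least $D$ from all these prices has measure at least $2D$.

Take $\xi_1$ in this set. With probability at least $1-2n\Phi(-D)\to1$, all noises in segment 1 have absolute value below $D$. By induction over batches, every batch is then unanimous, and every posted price is at distance at least $D$ from $\xi_1$.

Put $u=\xi_1-g(\xi_1)\ge-1$. The first-order condition $\Phi(u)/\phi(u)=g(\xi_1)\le1+\xi_1$ gives $|u|=O(\sqrt{\log D})$. Thus every posted price is at distance at least $1$ from $g(\xi_1)$. By Proposition 2.2(b), each of the $n$ customers costs at least $c/D^2$. Integrating against the prior proves (c). $\blacksquare$

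### B.4 Proof of Theorem 3.4: Upper Bounds

We work with one segment and condition on its value $\xi$.

**Lemma B.3.** *Let $G$ be a distribution function with a positive log-concave density on $\mathbb R$. Let $Y\sim\mathrm{Bin}(m,G(u))$, $\tilde u=G^{-1}(Y/m)$ and $q=\min\{G(u),1-G(u)\}$. With constants depending only on $G$,*
$$\mathbb P(|\tilde u-u|>y)\le2e^{-cmqy^2}\quad(0<y\le1),\qquad\mathbb E\min\{1,(\tilde u-u)^2\}\le\frac C{mq}.$$

*Proof.* By reflection, assume $G(u)\le1/2$. Since $\log G$ is concave, $(\log G)'\ge c_0$ on $(-\infty,u+1]$, where $c_0>0$ is its value at the median plus one. Hence $G(u+y)\ge e^{c_0y}G(u)$ and $G(u-y)\le e^{-c_0y}G(u)$. The multiplicative Chernoff bounds give the first claim, and integration gives the second. $\square$

Call $z\in[-\infty,\infty]$ *good* if $|z_+-\xi_+|\le1$, and put $\mathcal E(z)=\Phi(\xi)\min\{1,(z-\xi)^2\}$. Proposition 2.2 gives $\ell(g(z),\xi)\lesssim_\xi\mathcal E(z)$.

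**Lemma B.4.** *If $z_0$ is good and $k\le B$, then Refine$(z_0,J,k)$ has expected loss $\lesssim_\xi R\{1+J\mathcal E(z_0)\}$.*

*Proof.* We may let each batch have its full size $m_i=\lceil JR^i\rceil$, since extra customers only add loss.

Let $u^*=\xi-g(\xi)$, so that $\min(\xi,0)-1\le u^*\le\xi$. If $u^*\ge0$, the first-order condition gives $\phi(u^*)\ge1/(2+2\xi)$. By (3), in all cases
$$\min\{\Phi(u),\Phi(-u)\}\gtrsim_\xi\Phi(\xi)\qquad\text{whenever }|u-u^*|\le2.$$
A good $z$ satisfies $|g(z)-g(\xi)|\le2$. So, conditionally on a good $z_{i-1}$, Lemma B.3 gives
$$\mathbb E\,\mathcal E(z_i)\lesssim_\xi m_i^{-1},\qquad\mathbb P(z_i\text{ is not good})\lesssim_\xi m_i^{-B}.\tag{8}$$
For $\xi\ge0$, the second bound uses $q\gtrsim_\xi1$ and $e^{-y}\le C_By^{-B}$. For $\xi<0$, failure means $z_i>1$. At the given price, which is at most $2$, the probability of this event increases with $\xi$. It is therefore at most its value at $\xi=0$, which is at most $2e^{-cm_i}$.

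Since $m_i\ge JR\ge n^{1/B}$, a failure has probability $\lesssim_\xi1/n$. It costs at most $Bn(1+|\xi|)$. Before any failure, the first batch costs $\lesssim_\xi JR\,\mathcal E(z_0)$, and batch $i\ge2$ has expected cost $\lesssim_\xi m_i/m_{i-1}\le2R$. $\square$

**Part (a).** In Algorithm 2, each customer in the first batch buys independently with probability $G(\xi)$. The density of $G$ is positive and log-concave, and
$$G(\xi)\ge(1-e^{-1})\Phi(\xi-1),\qquad1-G(\xi)\ge\tfrac12e^{-\xi_+}.$$
The argument for (8) therefore applies to $z_0=G^{-1}(\bar y)$, with batch size $\lceil n^{1/B}\rceil$. Lemma B.4 with $J=R=n^{1/B}$ bounds the total conditional loss by $e^{C(1+|\xi|)}n^{1/B}$. This is integrable under every Gaussian prior, which proves (a).

**Part (b).** Tune Algorithm 3 with $\lambda\le1$, where $B=2$ or $\lambda\ge5/6$. Put $\kappa=\lambda$ in the fixed version and $\kappa=\lambda/(B-1)$ in the adaptive version. Below, $\lesssim$ hides a factor $e^{C(1+|\xi|+p_1)}$. We prove that, for large $n$,
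$$\mathbb E[\text{loss}\mid\xi]\lesssim n^re^{\kappa\xi^2/2}.\tag{9}$$

*Accuracy of the search.* Call search step $b$ accurate if $\hat u$ is within $1$ of the projection of $\xi-p_b$ onto $[-d_b,d_b]$. By (3),
$$n^{\gamma_b}\Phi(-d_b)\ge\phi(1)e^{D\sqrt{\gamma_b}}.$$
When $|\xi-p_b|\le d_b$, Lemma B.3 shows that the step is inaccurate with probability $O(1/n)$. Monotonicity of the binomial law extends this to all $\xi$. Inaccurate steps therefore contribute $O(1+|\xi|)$ to the loss, and we restrict to the event that there are none.

On this event, reaching step $b\ge2$ of the search implies $\xi\ge p_b$. Stopping at step $b$ implies $\xi<p_b+d_b$.

Put $\bar\xi=\max(\xi,p_1-d_1)$. Since $w<1$, we have $p_1-d_1<0$ for large $n$. Hence $\bar\xi_+=\xi_+$ and $|\bar\xi|\le|\xi|$. At the stopping step $|z-\bar\xi|\le1$, so $z$ is good and $J_b(\bar\xi)\lesssim J_b(z)\lesssim J_b(\bar\xi)$. Moreover,
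$$\mathbb E[\mathcal E(z);\text{ accurate search stopping at }b]\lesssim1/J_b(\bar\xi).\tag{10}$$
If $\bar\xi=\xi$, this follows from Lemma B.3, (3) and $|\xi-p_b|\le|\xi|+p_1$. Otherwise $b=1$ and $d_1\le|\xi|+p_1$. Then (10) follows from $\mathcal E(z)\le e^{-\bar\xi^2/2}=e^{2d_1+2}/J_1(\bar\xi)$.

The search through batch $b$ costs $\lesssim n^{\gamma_b}$. By Lemma B.4 and (10), refinement after stopping at $b<B$ contributes
$$\lesssim n^r\Big(1+\frac{n^{r(b-1+\eta)}}{J_b(\bar\xi)}\Big)\ \ \text{(fixed)},\qquad\lesssim\Big(\frac n{J_b(\bar\xi)}\Big)^{1/(B-b)}\ \ \text{(adaptive)}.\tag{11}$$

*Stopping at $b=1$.* Write $\bar\xi=aD\sqrt r$, so that $|a-w|\le1$. By (2),
$$J_1(\bar\xi)=n^{r(1-(a-w)^2+a_-^2)}\ge n^{r(\eta-\lambda a^2)}=n^{r\eta}e^{-\lambda\bar\xi^2/2}.$$
Since $1-r\eta=r(B-1)$, both bounds in (11) are $\lesssim n^re^{\kappa\xi^2/2}$.

*Reaching $b\ge2$.* Let $a_b=w\sqrt r+\sum_{i<b}\sqrt{\gamma_i}$ and $y=(\xi-p_b)/D\ge0$. Then $p_b=Da_b-4(b-1)$, so $n^{\kappa(a_b+y)^2}\lesssim e^{\kappa\xi^2/2}$. If the search stops at $b<B$, then $y\le\sqrt{\gamma_b}$ and $J_b(\xi)=n^{\gamma_b-y^2}$.

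By (11), refinement costs $\lesssim n^{h_b(y)}$. Here $h_b(y)=r+y^2$ in the fixed version and $h_b(y)=\gamma_b+y^2/(B-b)$ in the adaptive version. In both, $h_b(\sqrt{\gamma_b})=\gamma_{b+1}$. So (9) follows once we verify
$$\gamma_b\le r+\kappa a_b^2\qquad(2\le b\le B),\tag{12}$$
$$h_b(y)\le r+\kappa(a_b+y)^2\qquad(2\le b<B,\ 0\le y\le\sqrt{\gamma_b}).\tag{13}$$
For $b=2$, (12) follows in both versions from $\eta\le\lambda(1+w)^2$. This settles $B=2$. Now let $B\ge3$ and $\lambda\ge5/6$.

In the fixed version, $y\le\sqrt{\gamma_b}\le\sqrt{2\gamma_{b-1}}\le\sqrt2\,a_b$. Hence $y^2\le(a_b+y)^2/2$, which gives (13). Taking $y=\sqrt{\gamma_b}$ gives (12) for $b+1$.

In the adaptive version, the right side of (13) minus the left side is concave in $y$, because $\kappa\le1/(B-b)$. So (13) follows from (12) for $b$ and $b+1$. To prove (12) for $b\ge3$, put $j=b-1\ge2$ and $k=B-j\ge1$. Since $r\ge1/B$, Jensen's inequality gives
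$$\gamma_b-r\le\frac j{Bk},\qquad a_b\ge\sum_{i=k+1}^Bi^{-1/2}\ge j\sqrt{\frac2{B+k+1}}.$$
It therefore suffices that
$$\lambda\ge\frac{(B-1)(B+k+1)}{2Bjk}.$$
If $k=1$, the right side is $(B+2)/(2B)\le5/6$. If $k\ge2$, then $B\ge4$ and $jk\ge2(B-2)$, so it is at most $3/4$. This proves (9).

*Integration over the prior.* In every segment, the density of $\xi$ is $\lesssim_\xi e^{-\xi^2/(2s^2)}$.

If the $\lambda$ of the theorem exceeds $1$, we tune with $1$. Then $p_1=0$, $r=1/B$ and $\kappa<1/s^2$, so (9) integrates to $O(n^{1/B})$.

Otherwise $\kappa=1/s^2$. The integral of (9) over $|\xi|\le2sD$ is at most $n^re^{O(D)}=n^{r+o(1)}$. Outside this range, the trivial bound $n(1+|\xi|)$ integrates to $o(1)$. Summing over the $L$ segments completes the proof. $\blacksquare$

## C Proofs of the Remaining Results

### C.1 Proof of Proposition 2.1

Given the earlier periods, a policy acts in period $t$ as a one-period rule of its class, and the new shocks are independent of the past. This proves the lower bound.

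For the upper bound, fix $\delta>0$. In original units, the valuations $(\alpha_l+\boldsymbol x_l'\boldsymbol\mu+\sigma Z)/|\beta|$ in a period form a Gaussian vector of bounded dimension. Its mean is bounded, and its covariance is bounded above and below.

Capping the prices of a rule at $P$ preserves its class. It changes neither responses nor revenue unless some valuation is at least $P$. Revenue never exceeds the sum of the positive valuations. So for large $P$, capping loses at most $\delta$ in expectation, uniformly over rules, parameters and covariates.

The revenue of a capped rule is a uniformly bounded function of the valuations. Their law is uniformly continuous in $(\beta,\boldsymbol\mu,\rho)$ in total variation. Hence there is a $\zeta>0$ such that moving the parameter by at most $\zeta$ changes the expected revenue of every capped rule by at most $\delta$.

Take a finite $\zeta/2$-net of the parameter set. To each net point attach an expert. In every period, the expert plays a rule that is $\delta$-optimal among capped rules for its net point and the current covariates and counts. An expert within $\zeta$ of the true parameter is then $4\delta$-optimal in the whole class. Since the total variation is bounded, some sequence of experts with $O_\delta(1)$ switches stays within $\zeta$ in every period.

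Run Exp3.S on the experts, with the rescaled revenue of the period as reward. With $M$ arms and rewards in $[0,1]$ fixed in advance, its expected regret against any sequence with at most $H$ constant pieces is $O(\sqrt{HMT\log(MT)})$ (Auer et al., 2002, Corollary 8.3). Rewards are fixed in advance once we condition on all valuations. The excess over the lower bound is thus at most $4\delta T+O_\delta(\sqrt{T\log T})$. Letting $\delta\to0$ slowly with $T$ gives $o(T)$. $\blacksquare$

### C.2 Proof of Proposition 2.2

(a) The revenue is strictly log-concave in $p>0$. With $u=\xi-g(\xi)$, the first-order condition is
$$g(\xi)=\Lambda(u):=\frac{\Phi(u)}{\phi(u)}=\int_0^\infty e^{uy-y^2/2}\,dy.$$
Thus $g'=\Lambda'(u)/(1+\Lambda'(u))\in(0,1)$. Since $\Phi(-1)<\phi(1)$, we have $g(0)<1$, and so $g(\xi)\le1+\xi_+$. Then $u\ge-|\xi|-1$, and restricting the integral for $\Lambda'$ to $[0,1]$ gives $\Lambda'(u)\ge ce^{-|\xi|}$.

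(b) First, $\ell\le g(\xi)\Phi(\xi)\le(1+|\xi|)\Phi(\xi)$. The second derivative of the revenue at $p$ is $-(2+(\xi-u)u)\phi(u)$, where now $u=\xi-p\le\xi$. Its absolute value is at most $C(1+\xi)$ if $\xi\ge0$. If $\xi<0$, it is at most
$$C(1+\xi^2)\phi(\xi)\le C(1+|\xi|)^3\Phi(\xi).$$
Taylor's theorem at $g(\xi)$ completes the upper bound.

For the lower bound, put $y=p/g(\xi)$. Concavity of $\log\Phi$ and the first-order condition give $\Phi(\xi-p)\le\Phi(\xi-g(\xi))e^{1-y}$. The optimal revenue is at least $\Phi(\xi-1)$, so
$$\ell\ge\Phi(\xi-1)(1-ye^{1-y})\ge c\,\Phi(\xi-1)\min\{1,(y-1)^2\}.$$
Now use $g(\xi)\le1+|\xi|$.

(c) Let $g_0\ge ce^{-|x|}$ be the minimum of $g'$ on the interval. On at least half of the interval, $|g(\xi)-p|\ge g_0h/4$. Apply (b) and (3). $\blacksquare$

### C.3 Proof of Corollary 3.3

By Theorems 3.1 and 3.2, it suffices to bound the minimum of $\Psi$ over schedules.

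**Lower bound.** Put $\boldsymbol Q_b=\boldsymbol I+\boldsymbol S^{1/2}\boldsymbol M_b\boldsymbol S^{1/2}$ and $\boldsymbol X_b=\boldsymbol Q_b^{1/2}\boldsymbol Q_{b-1}^{-1/2}$. Then
$$\Psi=\sum_b\|\boldsymbol X_b\|_F^2-BL,\qquad\boldsymbol X_B\cdots\boldsymbol X_1=(\boldsymbol I+\boldsymbol K)^{1/2}.$$
By the inequalities of Horn (1950), the decreasingly ordered singular values satisfy $\sum_i\sigma_i(\boldsymbol X_B\cdots\boldsymbol X_1)^q\le\sum_i\prod_b\sigma_i(\boldsymbol X_b)^q$ for all $q>0$. Take $q=2/B$ and apply the arithmetic–geometric mean inequality:
$$\mathrm{tr}(\boldsymbol I+\boldsymbol K)^{1/B}\le\frac1B\sum_b\|\boldsymbol X_b\|_F^2.$$
This says that $\Psi\ge\mathrm{tr}\,F_B(\boldsymbol K)$.

**First upper bound.** Discarding the other segments' observations gives
$$[(\boldsymbol S^{-1}+\boldsymbol M)^{-1}]_{ll}\le\frac{S_{ll}}{1+M_{ll}S_{ll}}.$$
Define $t_b$ by $1+t_bS_{ll}=(1+n_lS_{ll})^{b/B}$, and serve $\lfloor t_b\rfloor$ customers of segment $l$ in the first $b$ batches. The weights $v_b=S_{ll}/(1+t_{b-1}S_{ll})$ decrease in $b$, and rounding $t_{b-1}$ down at most doubles them. By summation by parts, segment $l$ contributes at most
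$$2\sum_b(\lfloor t_b\rfloor-\lfloor t_{b-1}\rfloor)v_b\le2\sum_b(t_b-t_{b-1})v_b=2F_B(n_lS_{ll}).$$

**Second upper bound.** Now define $t_b$ by $1+t_b\|\boldsymbol K\|=(1+\|\boldsymbol K\|)^{b/B}$. Give the customers independent uniform labels in $[0,1]$, and let batch $b$ consist of those with labels in $(t_{b-1},t_b]$.

If $\boldsymbol Q\succeq\boldsymbol S^{-1}$, then $(\boldsymbol Q^{-1})_{jj}\le1$. For $Y\sim\mathrm{Bernoulli}(t)$, the Sherman–Morrison formula gives
$$\mathbb E(\boldsymbol Q+Y\boldsymbol e_j\boldsymbol e_j')^{-1}=\boldsymbol Q^{-1}-\frac{t\,\boldsymbol Q^{-1}\boldsymbol e_j\boldsymbol e_j'\boldsymbol Q^{-1}}{1+(\boldsymbol Q^{-1})_{jj}}\preceq\big(\boldsymbol Q+\tfrac t2\boldsymbol e_j\boldsymbol e_j'\big)^{-1}.$$
Condition on a given customer of segment $l$ being in batch $b$. Apply this inequality, with $t=t_{b-1}$, to all other customers in turn. Adding the given customer's own term reduces the $(l,l)$ entry by at most a factor $2$. So that customer's expected charge in $\Psi$ is at most $4[(\boldsymbol S^{-1}+t_{b-1}\boldsymbol N)^{-1}]_{ll}$. Therefore
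$$\mathbb E\Psi\le4\sum_b(t_b-t_{b-1})\,\mathrm{tr}[\boldsymbol K(\boldsymbol I+t_{b-1}\boldsymbol K)^{-1}]\le4(1+\|\boldsymbol K\|)^{1/B}\int_0^1\mathrm{tr}[\boldsymbol K(\boldsymbol I+t\boldsymbol K)^{-1}]\,dt.$$
The integral equals $\log\det(\boldsymbol I+\boldsymbol K)$. $\blacksquare$

### C.4 Proof of Corollary 3.5

Write $f=f_B$ and $\chi=\varepsilon^{-2}$, and note that $f/2\le F_B\le Bf$. The eigenvalues of $\boldsymbol K=n\boldsymbol S$ lie in $[x,\chi x]$, where $x=n\tau^2/\sigma^2$. Let $yx$ be their mean.

Applying Corollary 3.3 to each segment separately and using concavity gives $V^{\rm seg}\le CLf(yx)$. Since $f$ increases and $f(t)/t$ does not increase, the same corollary gives
$$V^{\rm fix}\ge cL\max\Big\{f(x),\ \frac y\chi f(\chi x)\Big\}.$$
As $f(t)/t=\min(1,t^{1/B-1})$, we obtain
$$V^{\rm seg}/V^{\rm fix}\le C\min\big\{y,(\chi/y)^{1-1/B}\big\}\le C\chi^{(B-1)/(2B-1)}.$$

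For the matching instance, take
$$L=\lfloor\chi^{B/(2B-1)}\rfloor,\quad\boldsymbol W=\boldsymbol 1\boldsymbol 1'/L,\quad\rho=1-\varepsilon,\quad\tau^2/\sigma^2=L/(4\chi),\quad\boldsymbol\nu=\boldsymbol 0,\quad n=1.$$
Then $\boldsymbol S=\{L\boldsymbol I+(\chi-1)\boldsymbol 1\boldsymbol 1'\}/(4\chi)$. Its diagonal entries lie in $[1/4,1/2]$, so $V^{\rm seg}\ge cL$.

Serve $\lceil L^{b/B}\rceil$ segments in the first $b$ batches. After $m\ge1$ segments have been served, the average of their valuations predicts any other $\xi_l$ with mean squared error at most $L/(4\chi)+2/m$. Hence
$$\Psi\le CL^{1/B}+\frac{L^2}{4\chi}\le CL^{1/B}.$$
By Theorem 3.1, the ratio is at least $cL^{1-1/B}\ge c'\chi^{(B-1)/(2B-1)}$. $\blacksquare$
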